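\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbn}{\mathbb{N}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Confidence intervals and tests in Hilbert spaces]{Confidence intervals and tests in Hilbert spaces without series expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Tappe's theorems on confidence intervals and tests for the mean of a Gaussian random variable in a Hilbert space, when the variance is unknown. Both follow from one pointwise estimate, obtained from the inequalities of Bessel and Cauchy--Schwarz. The covariance operator is never diagonalized, and no series representation is used. The proof also removes an invariance assumption on the null hypothesis.
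\end{abstract}
\keywords{Gaussian linear model, Hilbert space, confidence interval, hypothesis testing, Scheff\'e's method}
\subjclass[2020]{62F25, 62F03, 62J05}

\maketitle

\section{Introduction}

This note concerns inference from a single observation
\begin{align}\label{observation}
Y = \zeta + \sigma \epsilon, \qquad \epsilon \sim \N(0,Q),
\end{align}
with values in a separable Hilbert space $H$. The operator $Q$ is known, whereas the scale $\sigma > 0$ and the mean $\zeta$, which lies in a closed $Q$-invariant subspace $U$, are unknown. The main results of Tappe \cite[Thms.~8.1 and 9.1]{Tappe} provide a Student confidence interval for a functional $\la b,\zeta \ra$ and a Fisher test for a linear hypothesis on $\zeta$. Our aim is a simpler proof of these two theorems, with the same constants and without additional assumptions.

In finite dimensions, the role of the invariance of $U$ is explained by Kruskal \cite{Kruskal}, and the link between the Fisher test and simultaneous confidence intervals is due to Scheff\'e \cite{Scheffe}. Bounds for Student ratios with a finite weighted sum of $\chi^2$-variables in the denominator go back to H\'ajek \cite{Hajek}; see also \cite{Lawton}. Those comparisons are finer than the one needed here, and we do not use them. For the model (\ref{observation}) we know of no proof other than that in \cite{Tappe}.

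The obstacle is that the squared norm of the residual is in general not a multiple of a $\chi^2$-variable. Tappe's idea, which we retain, is to bound it from below by the contribution of one eigenspace. In \cite{Tappe} this is carried out through the spectral decomposition of $Q$ (Remark B.4), the Karhunen--Lo\`eve series of $Y$ (Lemma B.5), an independence lemma for $H$-valued random variables (Lemma B.6), two auxiliary operators with Gamma distributed squared norms (Proposition B.10), and rescaling results for quotients (Propositions C.1 and C.2). We replace all of these by Proposition \ref{prop-main}, whose only probabilistic step is to check that one finite covariance matrix is the identity. Following Scheff\'e, we state it for all vectors $w$ of a finite dimensional subspace at once. The choice $w = \Pi_U b$ then gives the confidence interval, and choosing for $w$ a projection of the observation itself gives the test.

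Section \ref{sec-model} fixes the model, and Section \ref{sec-estimate} contains the estimate. We deduce the confidence interval in Section \ref{sec-conf} and the test in Section \ref{sec-test}. Section \ref{sec-mean}, which is not needed for these results, gives brief proofs of the other three theorems of \cite{Tappe}. The textbook facts that we use are collected in Appendix \ref{app}.

\section{The statistical model}\label{sec-model}

Let $H$ be a real separable Hilbert space and $Q$ a nonnegative self-adjoint nuclear operator on $H$. Let $U \subset H$ be a closed subspace with $Q(U) \subset U$ and $Q(U^{\perp}) \subset U^{\perp}$, and write $\Pi_U$ for the orthogonal projection onto $U$. For $\vartheta = (\zeta,\sigma) \in \Theta := U \times (0,\infty)$, the observation $Y$ has law $\N(\zeta,\sigma^2 Q)$ under $\bbp_{\vartheta}$. By definition, this means that for $\epsilon := (Y-\zeta)/\sigma$ every $\la g,\epsilon \ra$ is a centered normal variable, and
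\begin{align}\label{cov}
\Cov_{\vartheta}(\la g,\epsilon \ra, \la h,\epsilon \ra) = \la Qg,h \ra, \quad g,h \in H.
\end{align}
As in \cite{Tappe}, the mean is estimated by $\widehat{\zeta}(Y) := \Pi_U Y$. For $b \in H$ and $u := \Pi_U b$ we have
\begin{align}\label{functional}
\la b,\widehat{\zeta}(Y) - \zeta \ra = \la u,Y-\zeta \ra \quad \text{and} \quad \la Qb,\Pi_U b \ra = \la Qu,u \ra,
\end{align}
because $\zeta$ and $Qu$ belong to $U$.

In Sections \ref{sec-estimate}--\ref{sec-test} we suppose, again as in \cite{Tappe}, that $Q \Pi_{U^{\perp}} \neq 0$, and we put
\begin{align}\label{constants}
\tau := \tr(Q \Pi_{U^{\perp}}), \quad \lambda := \| Q \Pi_{U^{\perp}} \|, \quad V := \ker(\lambda - Q \Pi_{U^{\perp}}), \quad n := \dim V.
\end{align}
Here $1 \leq n < \infty$; see Remark \ref{rem-n}. Each $v \in V$ satisfies $v = \lambda^{-1} Q \Pi_{U^{\perp}} v \in U^{\perp}$, so
\begin{align}\label{eigen}
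V \subset U^{\perp} \quad \text{and} \quad Qv = \lambda v \quad \text{for all } v \in V.
\end{align}
The variance is estimated by $\widehat{s}^2(Y) := \| Y - \Pi_U Y \|^2 / \tau$.

\section{A simultaneous estimate}\label{sec-estimate}

This section contains the estimate from which both main results follow.

\begin{proposition}\label{prop-main}
Let $W \subset U$ be a subspace of dimension $m \in \bbn$ with $\la Qw,w \ra > 0$ for all $w \in W \setminus \{0\}$, and let $\vartheta = (\zeta,\sigma) \in \Theta$. Under $\bbp_{\vartheta}$ there is a random variable $Z \sim \F_{m,n}$ such that, almost surely, $Y \neq \Pi_U Y$ and
\begin{align}\label{main}
\frac{n \lambda}{m} \, \frac{\la w,Y-\zeta \ra^2}{\| Y - \Pi_U Y \|^2} \leq Z \, \la Qw,w \ra \quad \text{simultaneously for all } w \in W.
\end{align}
\end{proposition}

\begin{proof}
Take an orthonormal basis $e_1,\ldots,e_n$ of $V$, and a basis $f_1,\ldots,f_m$ of $W$ that is orthonormal for the inner product $\la Q \, \cdot,\cdot \ra$. By (\ref{cov}) and (\ref{eigen}), the centered jointly normal variables
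\begin{align*}
\xi_i := \la f_i,\epsilon \ra \quad (i \leq m), \qquad \eta_j := \lambda^{-1/2} \la e_j,\epsilon \ra \quad (j \leq n)
\end{align*}
have the identity as covariance matrix; note that $\la Q e_j,f_i \ra = \lambda \la e_j,f_i \ra = 0$. They are therefore independent and standard normal. Thus $\eta \neq 0$ almost surely and, with $|\cdot|$ the Euclidean norm, $Z := n |\xi|^2 / (m |\eta|^2)$ has law $\F_{m,n}$. For every $w = \sum_i a_i f_i$ we have $|a|^2 = \la Qw,w \ra$, so the inequalities of Cauchy--Schwarz and Bessel give
\begin{align*}
\la w,Y-\zeta \ra^2 &= \sigma^2 \Big( \sum_i a_i \xi_i \Big)^2 \leq \sigma^2 |\xi|^2 \la Qw,w \ra,
\\ \| Y - \Pi_U Y \|^2 &= \sigma^2 \| \Pi_{U^{\perp}} \epsilon \|^2 \geq \sigma^2 \sum_j \la e_j,\epsilon \ra^2 = \sigma^2 \lambda |\eta|^2.
\end{align*}
On $\{ \eta \neq 0 \}$, divide the first line by the second.
\end{proof}

\section{Confidence intervals with unknown variance}\label{sec-conf}

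We first apply the estimate to a fixed vector $w$.

\begin{theorem}[{\cite[Thm.~8.1]{Tappe}}]\label{thm-conf}
Suppose that $b \in H$ satisfies $\la Qb,\Pi_U b \ra > 0$, and let $\alpha \in (0,1)$. For every $\vartheta = (\zeta,\sigma) \in \Theta$, the interval
\begin{align}\label{interval}
\la b,\widehat{\zeta}(Y) \ra \pm \sqrt{\frac{\tau}{\lambda n}} \, t_{n,1-\frac{\alpha}{2}} \, \widehat{s}(Y) \sqrt{\la Qb,\Pi_U b \ra}
\end{align}
contains $\la b,\zeta \ra$ with $\bbp_{\vartheta}$-probability at least $1-\alpha$.
\end{theorem}

\begin{proof}
Use Proposition \ref{prop-main} with $w := \Pi_U b$ and $W := \lin \{ w \}$. By (\ref{functional}), the estimate (\ref{main}) reads
\begin{align*}
| \la b,\widehat{\zeta}(Y) - \zeta \ra | \leq \sqrt{\frac{\tau}{\lambda n}} \, \sqrt{Z} \; \widehat{s}(Y) \sqrt{\la Qb,\Pi_U b \ra}.
\end{align*}
Since $Z \sim \F_{1,n}$, the event $\{ \sqrt{Z} \leq t_{n,1-\frac{\alpha}{2}} \}$ has probability $1-\alpha$.
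\end{proof}

\begin{remark}
Let $W$ be as in Proposition \ref{prop-main}. If $t_{n,1-\frac{\alpha}{2}}$ is replaced by $\sqrt{m \F_{m,n,1-\alpha}}$, then with probability at least $1-\alpha$ the intervals (\ref{interval}) contain $\la b,\zeta \ra$ for all $b \in W$ at once. For $H = \mathbb{R}^d$ and $Q = \mathrm{Id}$ these are the intervals of \cite{Scheffe}.
\end{remark}

\section{Hypothesis testing}\label{sec-test}

We now apply the estimate to a random vector $w$. Let $U_0 \subset U$ be a closed subspace; the null hypothesis is $\zeta \in U_0$. Write
\begin{align*}
P := \Pi_U - \Pi_{U_0} \quad \text{and} \quad C := PQP,
\end{align*}
so that $P$ is the orthogonal projection onto $U \cap U_0^{\perp}$. We suppose that $C$ is nonzero and of finite rank, and put
\begin{align*}
\mu := \| C \|, \qquad m := \dim \ran(C).
\end{align*}
In \cite{Tappe} the spaces $U_0$ and $U \cap U_0^{\perp}$ are also required to be $Q$-invariant. In that case $C = Q(\Pi_U - \Pi_{U_0})$, our assumption and constants are exactly those used there, and the next result is \cite[Thm.~9.1]{Tappe}.

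\begin{theorem}\label{thm-test}
For all $\alpha \in (0,1)$ and $\vartheta = (\zeta,\sigma) \in U_0 \times (0,\infty)$ we have
\begin{align}\label{level}
\bbp_{\vartheta} \bigg( \frac{n \lambda}{m \mu} \, \frac{\| \Pi_U Y - \Pi_{U_0} Y \|^2}{\| Y - \Pi_U Y \|^2} \geq \F_{m,n,1-\alpha} \bigg) \leq \alpha.
\end{align}
\end{theorem}

\begin{proof}
Let $W := \ran(C) \subset U$. Every nonzero $w = Ch \in W$ satisfies $Pw = w$, and hence
\begin{align*}
0 < \la Cw,w \ra = \la Qw,w \ra \leq \mu \| w \|^2.
\end{align*}
The strict inequality holds because $\| w \|^4 = \la Ch,w \ra^2 \leq \la Ch,h \ra \la Cw,w \ra$.

For $g \in W^{\perp}$, the variable $\la g,PY \ra$ has mean $\la g,P\zeta \ra = 0$ and variance $\sigma^2 \la Cg,g \ra = 0$. Letting $g$ run through a countable dense subset of $W^{\perp}$ shows that $PY \in W$ almost surely. We may therefore insert $w = PY$ in (\ref{main}). As $\la PY,Y-\zeta \ra = \| PY \|^2$, this gives
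\begin{align*}
\frac{n \lambda}{m} \, \frac{\| PY \|^4}{\| Y - \Pi_U Y \|^2} \leq Z \mu \| PY \|^2.
\end{align*}
So the statistic in (\ref{level}) is almost surely at most $Z$, trivially so if $PY = 0$. Since $Z \sim \F_{m,n}$, the claim follows.
\end{proof}

\begin{example}
Let $\epsilon$ be a Wiener process, viewed in $H = L^2([0,1])$. The functions $h_k(s) = \sqrt{2} \sin((k-\frac{1}{2}) \pi s)$ are orthonormal eigenvectors of $Q$ with eigenvalues $(k-\frac{1}{2})^{-2} \pi^{-2}$. Take $U = \lin \{ h_2,h_3 \}$. The hypothesis of equal amplitudes corresponds to $U_0 = \lin \{ h_2 + h_3 \}$, which is not $Q$-invariant and hence is not covered by \cite[Thm.~9.1]{Tappe}. Theorem \ref{thm-test} applies, with $m = n = 1$ and $\lambda/\mu = 225/17$.
\end{example}

\section{Estimation of the mean}\label{sec-mean}

The other theorems of \cite{Tappe} can be read off from (\ref{cov}) as well. The three parts below contain its Theorems 5.2, 3.3 and 6.1, in this order. The argument is the classical orthogonality proof of the Gauss--Markov theorem (cf.\ \cite{Kruskal}). It shows that $T$ need not be self-adjoint, as is assumed in \cite[Thm.~3.3]{Tappe}.

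\begin{theorem}
Let $\vartheta = (\zeta,\sigma) \in \Theta$ and $b \in H$.
\begin{enumerate}
\item[(a)] If $c \in H$ and the estimator $\la c,Y \ra$ is unbiased for $\la b,\zeta \ra$ on $\Theta$, then
\begin{align*}
\bbe_{\vartheta} \big[ \la b,\widehat{\zeta}(Y) - \zeta \ra^2 \big] \leq \bbe_{\vartheta} \big[ (\la c,Y \ra - \la b,\zeta \ra)^2 \big],
\end{align*}
with equality only if $\la c,Y \ra = \la b,\widehat{\zeta}(Y) \ra$ holds $\bbp_{\vartheta}$-almost surely.

\item[(b)] If $T$ is a bounded linear operator on $H$ and $TY$ is unbiased for $\zeta$ on $\Theta$, then $\bbe_{\vartheta} [ \| \widehat{\zeta}(Y) - \zeta \|^2 ] \leq \bbe_{\vartheta} [ \| TY - \zeta \|^2 ]$.

\item[(c)] If $\la Qb,\Pi_U b \ra > 0$ and $\alpha \in (0,1)$, then $\la b,\widehat{\zeta}(Y) \ra \pm z_{1-\frac{\alpha}{2}} \sigma \sqrt{\la Qb,\Pi_U b \ra}$ contains $\la b,\zeta \ra$ with $\bbp_{\vartheta}$-probability $1-\alpha$.
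\end{enumerate}
\end{theorem}

\begin{proof}
Put $u := \Pi_U b$. In (a), unbiasedness says that $v := c - u \in U^{\perp}$. Thus
\begin{align*}
\la c,Y \ra - \la b,\zeta \ra = \sigma \la u,\epsilon \ra + \sigma \la v,\epsilon \ra.
\end{align*}
The two summands are $\la b,\widehat{\zeta}(Y) - \zeta \ra$ and $\la c,Y \ra - \la b,\widehat{\zeta}(Y) \ra$. They are orthogonal in $L^2(\bbp_{\vartheta})$ because $\la Qu,v \ra = 0$, which proves (a). For (b), apply (a) with $c = T^* b$ and sum over $b$ in any orthonormal basis of $H$. Part (c) holds because $\la b,\widehat{\zeta}(Y) - \zeta \ra \sim \N(0,\sigma^2 \la Qb,\Pi_U b \ra)$ by (\ref{cov}) and (\ref{functional}).
\end{proof}

\appendix

\section{Standard facts}\label{app}

For reference, we record the facts about distributions used above, and the reason why the number $n$ in the statements is a positive integer.

\begin{remark}
A finite random vector is jointly normal if every linear combination of its entries is normal. If such a vector is centered and its covariance matrix is the identity, then its entries are independent and standard normal. For independent standard normal $\xi_1,\ldots,\xi_m,\eta_1,\ldots,\eta_n$, the Fisher and Student distributions are defined by
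\begin{align*}
\frac{|\xi|^2/m}{|\eta|^2/n} \sim \F_{m,n}, \qquad \frac{\xi_1}{|\eta|/\sqrt{n}} \sim t_n.
\end{align*}
We write $\F_{m,n,a}$, $t_{n,a}$ and $z_a$ for the $a$-quantiles of $\F_{m,n}$, $t_n$ and $\N(0,1)$. These laws have no atoms, and $t_n$ is symmetric. In particular, $Z \sim \F_{1,n}$ implies $\bbp(\sqrt{Z} \leq t_{n,1-\frac{\alpha}{2}}) = 1-\alpha$.
\end{remark}

\begin{remark}\label{rem-n}
The operator $A := Q \Pi_{U^{\perp}} = \Pi_{U^{\perp}} Q \Pi_{U^{\perp}}$ in (\ref{constants}) is nonzero, nonnegative, self-adjoint and nuclear, hence compact. Choose unit vectors $x_k$ with $\la Ax_k,x_k \ra \to \| A \| = \lambda$. Then
\begin{align*}
\| Ax_k - \lambda x_k \|^2 \leq 2\lambda^2 - 2\lambda \la Ax_k,x_k \ra \to 0.
\end{align*}
Along a subsequence $Ax_k$ converges, and so $x_k$ converges to a unit vector in $V$. Thus $n \geq 1$. Moreover, $n \lambda \leq \tr(A) < \infty$.
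\end{remark}

\end{document}
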